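# A Short Proof that Spectral Clustering is Robust under Edge Flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Flipping each pair of vertices at random is a basic way to release a graph under local differential privacy. Mukherjee and Suppakitpaisarn (2025) state that, for a well-clustered $n$-vertex graph and a flipping probability below $\log n/(10n)$, the output of spectral clustering changes on only $O(n\Delta\lambda_2/\lambda_3^2)$ vertices with high probability. Their argument relies on the improved Cheeger inequality, a stability theorem for sparsest cuts, and a comparison of the optimal cuts before and after flipping. We give a short proof that needs none of these. Its main step folds the second eigenvector about a suitable threshold, which shows that this vector is within squared distance $\lambda_2/\lambda_3$ of a two-valued vector. Beyond basic linear algebra and probability, we quote only the inequalities of Hoeffding and Weyl. The proof makes no assumption on the flipped graph, and it avoids two invalid steps of the original argument.

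## 1 Introduction

Under local differential privacy (Kasiviswanathan et al., 2011), users randomize their own data before anyone collects it. For a social network, the simplest such mechanism is randomized response (Warner, 1965), also called edge flipping: each pair of users reports the wrong adjacency bit with probability $p$. One then asks whether the communities of the network can still be found.

For block models, this question was studied by Hehir et al. (2022) and Seif et al. (2022). For general graphs, Koskela et al. (2025) analyze $k$-means on adjacency eigenvectors, with bounds that depend on a separation margin of the noiseless embedding. We consider the classical algorithm that returns the best sweep cut of the second Laplacian eigenvector. Peng and Yoshida (2020) showed that it is stable under random edge deletions. Mukherjee and Suppakitpaisarn (2025) adapted their outline to edge flipping, which also inserts edges. We know of no other proof of the resulting theorem.

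### 1.1 Our Contribution

Let $\Delta$ be the maximum degree of $G$, let $\lambda_2\le\lambda_3$ be its second and third Laplacian eigenvalues, and put $\eta=\Delta\lambda_2/\lambda_3^2$. We give a new proof of the main theorem of Mukherjee and Suppakitpaisarn (2025).

**Theorem 1.1 (Informal version of Theorem 3.1).** *Flip the pairs of a well-clustered graph with probability $p<\log n/(10n)$. With probability at least $1-n^{-2}$, spectral clustering changes its output on only $O(\eta n)$ vertices.*

The proof measures each cut by the angle between its centered indicator vector and the second eigenvector $f$ of $G$. It has three steps.

1. Some cut has squared sine at most $\lambda_2/\lambda_3$. We see this by testing the Laplacian on the vector $|f-t\mathbf 1|$ for a suitable $t$.
2. Flipping turns $f$ by an angle of the same order, so the new sweep also meets a cut with squared sine $O(\lambda_2/\lambda_3)$.
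3. The algorithm selects by cut-ratio instead of by angle. This loses a factor $O(\Delta/\lambda_3)$, and the product of the two factors is $\eta$.

**Remark 1.2.** Several ideas come from earlier work. Kwok et al. (2013, Section 1.6) explain informally why $f$ should be nearly two-valued when $\lambda_3\gg\lambda_2$. Their Lemma 3.1 gives a $(2k+1)$-step approximation in terms of $\lambda_k$, and their Corollary 4.17 is the model for our Lemma 2.3. The lower bound in Lemma 2.1 is the basic estimate behind the structure theorem of Peng et al. (2015). Step 2 uses the residual argument of Davis and Kahan (1970), as is common for block models (e.g., Deng et al., 2021). Folding a test function to gain one more orthogonality relation is a device from spectral geometry (Nadirashvili, 2002; Girouard et al., 2009). We have not seen it applied to the eigenvector itself as in step 1. All the estimates we need from these sources are proved below.

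## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, and all implied constants are absolute. Graphs are simple, with vertex set $V=\{1,\dots,n\}$ and $n\ge3$.

**Cuts.** A *cut* is a set $\varnothing\ne T\subsetneq V$, with complement $\overline T$. If $e_G(T,\overline T)$ edges of $G$ cross it, its *cut-ratio* is $\alpha_G(T)=e_G(T,\overline T)/(|T||\overline T|)$. We write $S^*$ for a cut minimizing $\alpha_G$. The distance
$$d_{\rm size}(S,T)=2\min\{|S\triangle T|,\ |S\triangle\overline T|\}$$
is at most $n$ and satisfies the triangle inequality.

**Spectral graph theory.** The Laplacian $L_G$ satisfies $z^\top L_Gz=\sum_{ij\in E(G)}(z_i-z_j)^2$ and $\|L_G\|\le2\Delta(G)$. We write $\lambda_k(M)$ for the $k$-th smallest eigenvalue of a symmetric matrix $M$. For the input graph $G$, which we take to be connected, put
$$L=L_G,\quad \lambda_k=\lambda_k(L),\quad \Delta=\Delta(G),\quad \delta=\frac{\lambda_2}{\lambda_3},\quad \eta=\frac{\Delta\lambda_2}{\lambda_3^2}.$$
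Let $f\perp\mathbf 1$ be a unit eigenvector of $L$ for $\lambda_2$. Then $z^\top Lz\ge\lambda_3\|z\|^2$ whenever $z\perp\mathbf 1,f$.

**Angles.** For unit vectors $x,y$, let
$$\rho(x,y)=\sqrt{1-\langle x,y\rangle^2}=\|x-\langle x,y\rangle y\|.$$
This is the distance from $x$ to the line $\mathbb Ry$. It also equals $\|xx^\top-yy^\top\|_{\rm Frob}/\sqrt2$, so it satisfies the triangle inequality. To a cut $T$ we attach the unit vector
$$x_T=\sqrt{\frac{n}{|T||\overline T|}}\left(\mathbf 1_T-\frac{|T|}{n}\mathbf 1\right)\perp\mathbf 1,$$
and we write $T$ in place of $x_T$ inside $\rho$. We have $x_{\overline T}=-x_T$, and for every graph $K$ on $V$,
$$x_T^\top L_Kx_T=n\alpha_K(T).\tag{2.1}$$

### 2.2 Edge Differential Privacy under Randomized Response

Let $F$ contain each pair of vertices independently with probability $p$. Randomized response publishes the graph $H=G\triangle F$. For $0<p\le1/2$, this is edge differentially private with budget $\log((1-p)/p)$.

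A pair is an edge of $H$ with probability $1-p$ if it is an edge of $G$, and with probability $p$ otherwise. Hence, as in Section 4 of Mukherjee and Suppakitpaisarn (2025),
$$\mathbb E L_H=(1-2p)L+p\,(nI-\mathbf 1\mathbf 1^\top).\tag{2.2}$$

### 2.3 Spectral Clustering

Given a vector $u$, sort the vertices by increasing $u_i$, breaking ties arbitrarily. The $n-1$ nonempty proper initial segments are the *sweep cuts* of $u$. On a graph $K$, the algorithm $\mathcal{SC}_2$ takes a unit eigenvector $u\perp\mathbf 1$ for $\lambda_2(L_K)$ and returns a sweep cut of $u$ that minimizes $\alpha_K$.

The next three lemmas relate angles to cut-ratios, to sweep cuts, and to $d_{\rm size}$.

**Lemma 2.1.** *Every cut $T$ satisfies $\lambda_3\,\rho(T,f)^2\le n\alpha_G(T)\le\lambda_2+2\Delta\,\rho(T,f)^2$.*

*Proof.* Write $x_T=cf+r$ with $r\perp\mathbf 1,f$, so that $|c|\le1$ and $\|r\|=\rho(T,f)$. By (2.1), $n\alpha_G(T)=c^2\lambda_2+r^\top Lr$. The last term lies between $\lambda_3\|r\|^2$ and $2\Delta\|r\|^2$. ∎

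**Lemma 2.2.** *For every cut $R$ and unit vector $u\perp\mathbf 1$, some sweep cut $T$ of $u$ satisfies $\rho(T,f)\le\rho(R,f)+2\rho(u,f)$.*

*Proof.* Complementing $R$ if needed, assume $\langle u,\mathbf 1_R\rangle\le0$. Let $T$ be the sweep cut with $|T|=|R|$. Then $\langle u,\mathbf 1_T\rangle\le\langle u,\mathbf 1_R\rangle\le0$, so $\rho(T,u)\le\rho(R,u)$. Now apply the triangle inequality twice. ∎

**Lemma 2.3.** *If $|S^*|,|\overline{S^*}|\ge n/10$, then every cut $T$ satisfies*
$$d_{\rm size}(T,S^*)\le72n\cdot\frac{n\alpha_G(T)}{\lambda_3}.$$

*Proof.* Complementing $T$ if needed, assume $c=\langle x_{S^*},x_T\rangle\ge0$. Every entry of $x_{S^*}$ has square at least $1/(9n)$. On $S^*\triangle T$, the vectors $x_{S^*}$ and $x_T$ have opposite signs. Therefore
$$\frac{|S^*\triangle T|}{9n}\le\|x_{S^*}-cx_T\|^2=\rho(S^*,T)^2\le\big(\rho(S^*,f)+\rho(T,f)\big)^2\le\frac{4n\alpha_G(T)}{\lambda_3}.$$
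The last step uses Lemma 2.1 and $\alpha_G(S^*)\le\alpha_G(T)$. ∎

### 2.4 Concentration Inequalities

We quote two classical results.

**Lemma 2.4 (Hoeffding, 1963).** *If $Z$ is a sum of at most $n$ independent random variables with values in $[0,b]$, then $\Pr[Z\ge\mathbb EZ+s]\le\exp(-2s^2/(nb^2))$ for all $s>0$.*

**Lemma 2.5 (Weyl, 1912).** *Real symmetric matrices $M,M'$ of the same size satisfy $|\lambda_k(M)-\lambda_k(M')|\le\|M-M'\|$ for all $k$.*

### 2.5 Assumptions

**Assumption 2.6.**

1. $p<\log n/(10n)$.
2. (a) $\Delta\ge10\lambda_3\log n$, and (b) $\lambda_2\ge1/10$.
3. $|S^*|,|\overline{S^*}|\ge n/10$.

These conditions are a subset of Assumption 2.12 of Mukherjee and Suppakitpaisarn (2025). That assumption also requires that $\eta$ be small, that $\lambda_3\ge10\log n$, and that the optimal cut of $H$ be balanced.

Since $\Delta\delta\ge10\lambda_2\log n$ by 2(a), condition 2 gives
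$$\max\{\lambda_2,\log n\}\le\Delta\delta=\eta\lambda_3.\tag{2.3}$$

## 3 Main Theorem

**Theorem 3.1.** *Let $G$ and $p$ satisfy Assumption 2.6. Then, with probability at least $1-n^{-2}$,*
$$d_{\rm size}\big(\mathcal{SC}_2(G),\ \mathcal{SC}_2(G\triangle F)\big)=O(\eta n).$$

As $n^{-2}\le5n^{-8/5}$, this contains Theorem 3.1 of Mukherjee and Suppakitpaisarn (2025).

**Proof Structure.** Because $d_{\rm size}\le n$, we may assume that $\eta\le\eta_0$ for a small absolute constant $\eta_0\le1/2160$. Then (2.3) and $\lambda_2\ge1/10$ give
$$10\log n\le\lambda_3\qquad\text{and}\qquad\log n\le\lambda_2\lambda_3=\delta\lambda_3^2.\tag{3.1}$$
They also give $2n>\lambda_3\ge1/\eta_0$, so the choice of $\eta_0$ makes $n$ as large as we need.

Put $S=\mathcal{SC}_2(G)$ and $S_F=\mathcal{SC}_2(H)$. We have
$$d_{\rm size}(S,S_F)\le d_{\rm size}(S,S^*)+d_{\rm size}(S_F,S^*),$$
and the next two subsections bound each term by $O(\eta n)$.

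### 3.1 The term $d_{\rm size}(S,S^*)$

The following lemma takes the place of the improved Cheeger inequality. It holds for every connected graph.

**Lemma 3.2 (Folding).** *There is a cut $R$ with $\rho(R,f)^2\le\delta$.*

*Proof.* The continuous function $t\mapsto\sum_i|f_i-t|\,f_i$ equals $1$ at $t=\min_if_i$ and $-1$ at $t=\max_if_i$. It therefore vanishes at some $t$ strictly between them. For this $t$, put $h_i=|f_i-t|$ and let $a$ be the mean of the $h_i$. Then $h-a\mathbf 1$ is orthogonal to both $\mathbf 1$ and $f$. Since $|h_i-h_j|\le|f_i-f_j|$,
$$\lambda_3\|h-a\mathbf 1\|^2\le h^\top Lh\le f^\top Lf=\lambda_2.$$

Let $R=\{i:f_i>t\}$, and let $y$ equal $t+a$ on $R$ and $t-a$ on $\overline R$. Then $|f_i-y_i|=|h_i-a|$ for every $i$, so $\|f-y\|^2\le\delta$. Projection onto $\mathbf 1^\perp$ fixes $f$ and sends $y$ to a multiple of $x_R$. Hence $\rho(R,f)^2\le\delta$. ∎

Fix this cut $R$, which depends only on $G$. Lemma 2.2 with $u=f$ gives a sweep cut $T$ of $f$ with $\rho(T,f)^2\le\delta$. Since $\alpha_G(S)\le\alpha_G(T)$, Lemma 2.1 and (2.3) yield
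$$\max\{n\alpha_G(S),\ n\alpha_G(R)\}\le\lambda_2+2\Delta\delta\le3\eta\lambda_3.$$
By Lemma 2.3,
$$d_{\rm size}(S,S^*)\le216\,\eta n.$$
The same bound holds for $R$. As $108\eta\le1/20$, it follows that $|R|,|\overline R|\ge n/20$.

### 3.2 The term $d_{\rm size}(S_F,S^*)$

Let $W=L_H-\mathbb EL_H$. All the probability in the proof is in the next lemma, which we prove at the end of this subsection.

**Lemma 3.3.** *With probability at least $1-n^{-2}$, both of the following hold:*
$$\text{(a)}\ \ \|L_H-L\|\le8\log n,\qquad\qquad\text{(b)}\ \ \|Wx_R\|\le11\sqrt{\log n}.$$

Assume (a) and (b), and let $u$ be the eigenvector that $\mathcal{SC}_2$ uses on $H$.

**The eigenvector barely turns.** By (2.2), $\|\mathbb EL_H-L\|\le p(n+4\Delta)\le\log n$, so $\|W\|\le9\log n$. By Lemma 3.2, $f=cx_R+r$ with $|c|\le1$ and $\|r\|\le\sqrt\delta$. Using (b) and then (3.1),
$$\|Wf\|\le11\sqrt{\log n}+9\sqrt\delta\,\log n\le12\lambda_3\sqrt\delta.\tag{3.2}$$

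Also by (2.2), $f$ is an eigenvector of $\mathbb EL_H$ with eigenvalue $\mu=(1-2p)\lambda_2+pn$. Thus $Wf=(L_H-\mu I)f$. Weyl's inequality, (a) and (2.3) give
$$\lambda_3(L_H)-\mu\ge\lambda_3-\lambda_2-9\log n\ge(1-10\eta)\lambda_3\ge\lambda_3/2.$$
Expand $f$ in an orthonormal eigenbasis of $L_H$ that starts with $\mathbf 1/\sqrt n$ and $u$. The part of $f$ along the remaining vectors has norm $\rho(u,f)$, and their eigenvalues are at least $\mu+\lambda_3/2$. So $\|Wf\|\ge\frac12\lambda_3\,\rho(u,f)$, and (3.2) gives
$$\rho(u,f)\le24\sqrt\delta.\tag{3.3}$$

**The sweep finds a sparse cut.** By Lemma 2.2 and (3.3), some sweep cut $T$ of $u$ has $\rho(T,f)\le49\sqrt\delta$. By Lemma 2.1 and (2.3), $n\alpha_G(T)=O(\eta\lambda_3)$.

By (2.1) and (a), the quantities $n\alpha_G$ and $n\alpha_H$ differ by at most $8\log n$ on every cut. Since $\alpha_H(S_F)\le\alpha_H(T)$,
$$n\alpha_G(S_F)\le n\alpha_G(T)+16\log n=O(\eta\lambda_3),$$
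where we used (2.3) once more. Lemma 2.3 now gives $d_{\rm size}(S_F,S^*)=O(\eta n)$. This proves Theorem 3.1. ∎

*Proof of Lemma 3.3.* *Part (a).* Each vertex $i$ satisfies $\mathbb E\,e^{\deg_F(i)}\le e^{(e-1)pn}\le n^{1/5}$. By Markov's inequality and a union bound, $\Delta(F)\le4\log n$ except with probability $n^{-14/5}$. In that case every unit vector $z$ satisfies
$$|z^\top(L_H-L)z|\le\sum_{ij\in F}(z_i-z_j)^2\le2\Delta(F)\le8\log n.$$

*Part (b).* Let $Y=W\mathbf 1_R$, and let $\xi_{ij}$ be the indicator of $ij\in F$. Up to sign, $(L_H\mathbf 1_R)_i$ counts the $H$-neighbors of $i$ on the other side of the cut $R$. Hence
$$Y_i=\sum_{j\text{ on the other side from }i}\pm(\xi_{ij}-p),$$
with deterministic signs. In particular $\mathbb EY_i^2\le pn$, and $|Y_i|\le5\log n$ whenever $\Delta(F)\le4\log n$.

Vertices on the same side involve disjoint sets of pairs. So the variables $Z_i=\min\{Y_i^2,\,25\log^2n\}$ are independent within each side $P\in\{R,\overline R\}$. For large $n$, Hoeffding's inequality gives
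$$\Pr\Big[\sum_{i\in P}Z_i\ge|P|\,pn+n\log n\Big]\le\exp\Big(-\frac{2n}{625\log^2n}\Big)\le n^{-3}.$$
Except with probability $n^{-14/5}+2n^{-3}\le n^{-2}$, we therefore have both (a) and $\|Y\|^2=\sum_iZ_i\le3n\log n$. Finally, $|R||\overline R|\ge n^2/40$, so $\|Wx_R\|^2\le40\|Y\|^2/n\le120\log n$. ∎

**Remark 3.4.** Two steps of the original argument are not valid as written, and neither is used above.

First, Lemma 3.2(a) of Mukherjee and Suppakitpaisarn (2025) asserts that $\lambda_2(L_H)\le\lambda_2$ with high probability. Its proof treats $\lambda_2$ as subadditive, but two disconnected graphs can have a connected union. The assertion itself can fail. Take two copies of $K_{k,\,n/2-k}$ with $k=\lceil n^{2/3}\rceil$, and join corresponding vertices. Then $\lambda_2=2$, $\lambda_3=k$ and $\eta=O(n^{-1/3})$, and the cut between the copies is optimal. So Assumption 2.6 holds for large even $n$ and $p=\log n/(20n)$. Combining the identity
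$$(\lambda_2(L_H)-\mu)\langle u,f\rangle=\langle u,Wf\rangle$$
with (3.3) and the first inequality in (3.2), we get $\lambda_2(L_H)=(1/20+o(1))\log n$ with probability at least $1-n^{-2}$.

Second, the proof of their Lemma 3.3 conditions on the optimal cut of $H$ and then applies an unconditional tail bound, although that cut depends on $F$.

## 4 Concluding Remarks

The robustness of the sweep algorithm under edge flipping comes down to two facts. The second eigenvector lies within angle $O(\sqrt{\lambda_2/\lambda_3})$ of a cut, and flipping turns it by an angle of the same order. Since the sweep step uses $u$ only through (3.3), Theorem 3.1 also holds when the eigenvectors are computed only to within an angle $O(\sqrt{\lambda_2/\lambda_3})$.

The folding argument is specific to two clusters, where one threshold supplies the one missing orthogonality relation. It would be interesting to find an analogue for $k$ clusters.
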